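\documentclass[onecolumn,pre,a4paper]{revtex4}
\usepackage{amsmath,amssymb,bbm}

\newcommand{\eql}[2]{\begin{equation}\label{#1} #2 \end{equation}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Tr}{\mathrm{Tr}\,}
\newcommand{\im}{\mathrm{Im}\,}
\newcommand{\re}{\mathrm{Re}\,}
\newcommand{\X}{\mathbf{X}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\ec}{\mathbf{c}}
\newcommand{\1}{\mathbbm{1}}
\newcommand{\Cp}{\mathbb{C}^+}
\newcommand{\Cm}{\mathbb{C}^-}

\begin{document}
\title{When is the averaged covariance spectrum of a radial ensemble that of correlated Gaussian data?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask when the averaged spectrum of the empirical covariance matrix for a radial
ensemble of $N\times T$ matrices is exactly that of Gaussian data with another,
possibly unbounded, covariance spectrum. Both are taken in the limit
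$N,T\to\infty$ at the same ratio $r=N/T\le1$. Suppose that the overall scale of the
data has a non-degenerate limit law. We prove that there is an $r>0$ at which such
a disguise exists for every true covariance spectrum if and only if the logarithm of
the scale has a density which is bounded and analytic in a strip. For the multivariate
Student ensemble with index $\nu$ the disguise exists whenever $T/N\ge1+\pi\nu$.
For uncorrelated Student data it does not exist when $1\le T/N<1+c_0\nu$, where
$c_0>0$ is an absolute constant which we do not compute.
\end{abstract}
\maketitle

\section{Introduction}

Random matrix theory is the usual tool for separating signal from noise in large
data sets. In finance, for example, one compares the eigenvalues of an empirical
covariance matrix with the spectrum of pure noise and attributes the difference to
correlations \cite{lcbp}. More refined methods invert the relation between the
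true and the empirical spectrum, and so estimate all eigenvalues of the true
covariance matrix \cite{bgjj,inv}.

In this paper we ask whether such an inversion can give a perfect fit with
correlations which are not there. Let $\X$ be a real $N\times T$ data matrix and
$\ec=\X\X^\tau/T$ the empirical covariance matrix. We always take $N,T\to\infty$
with $N/T\to r\in(0,1]$. Burda, G\"orlich and Wac\l{}aw \cite{bgw} studied the
radial ensembles
\eql{radial}{P_f(\X)\propto f(\Tr\X^\tau\C^{-1}\X\A^{-1}),}
where $\C$ and $\A$ describe correlations between variables and between
measurements. We assume that the spectra of $\C$ and $\A$ converge, and denote
the limit spectrum of $\C$ by $\mu$. We also assume that the law of
$s=\Tr(\X^\tau\C^{-1}\X\A^{-1})/NT$ tends to a probability measure $\sigma$ on
$(0,\infty)$, which we call the \emph{radial law}. The main formula of
Ref.~\cite{bgw} says that the averaged spectrum of $\ec$ is
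\eql{mix}{\rho_f=\mbox{law of }sy,\qquad s\sim\sigma,\quad y\sim\rho_G
\quad\mbox{independent},}
where $\rho_G$ is the spectrum for Gaussian data with the same $\C$ and $\A$.
Indeed, $\X$ is a Gaussian matrix multiplied by $\sqrt{s/s_G}$, where $s_G\to1$
is the value of $s$ for that Gaussian matrix. For the multivariate Student
ensemble with index $\nu>0$ we write $\rho_f=\rho_\nu$. In this case $s=a/\gamma$,
where $a=\nu/2$ and $\gamma$ has the density $\gamma^{a-1}e^{-\gamma}/\Gamma(a)$.

The spectrum $\rho_f$ is not self-averaging \cite{bbp}. It is the histogram
obtained by pooling many data sets with different overall scales. For Student
data it has a power-law tail and no sharp edges, but so may the spectrum of
Gaussian data with a suitable covariance matrix. Can the two be exactly equal?

We call a probability measure a \emph{Gaussian spectrum} at ratio $r$ if it is the
limit spectrum of $\ec$ for Gaussian data with $\A=\1$ and some covariance
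spectrum on $[0,\infty)$, not necessarily bounded. We call $\sigma$
\emph{invisible} at ratio $r$ if the operation (\ref{mix}) turns every Gaussian
spectrum at this ratio into another one. A point mass is trivially invisible. We
shall see that each $\sigma$ has a threshold $r_*\in[0,1]$ such that it is
invisible precisely for $0<r\le r_*$.

Radial ensembles have been studied further under the name of superstatistical
Wishart ensembles \cite{av,aav}, but to our knowledge the question has not been
raised there. It differs from the corresponding question for data with an
independent scale in each column \cite{bbp}, which are conditionally Gaussian
with a diagonal $\A$. The closest results come from free probability, where
Gaussian spectra correspond to free compound Poisson laws. Arizmendi and Hasebe
showed that all scale mixtures of the positive Boolean stable laws of index at most
$1/2$ are of this kind \cite{ah,ahk}. In our terms these laws have $r_*=1$.
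The free infinite divisibility of the normal law \cite{bbls} implies that
$\chi^2_1$, which is of the form (\ref{mix}), is a Gaussian spectrum at $r=1$
\cite{ahs}. Hasebe proved that the inverse gamma laws themselves are freely
infinitely divisible \cite{has}. These results concern particular families. They
do not cover $\rho_\nu$ and give no characterization of invisible laws.

Our main result is such a characterization.

\medskip\noindent
(A) \emph{Suppose that $\sigma$ is not a point mass. Then $r_*>0$ if and only if}
\eql{cond}{\sigma(\dd s)=h(s)\frac{\dd s}{s},\quad
\mbox{with $h$ analytic and bounded in a sector $|\arg s|<\theta_0$},}
\emph{for some $0<\theta_0\le\pi$. If (\ref{cond}) holds, $\sigma$ is invisible
whenever, for some $\theta\in(0,\theta_0)$,}
\eql{suff}{\frac{r}{1-r}\le\frac{\sin\theta}{2\pi B_\theta},\qquad
B_\theta=\sup_{t>0}|h(te^{-i\theta})|.}
\emph{If (\ref{cond}) fails, then for every $r<1$ there is a $\mu$ with at most two
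atoms, both positive, for which $\rho_f$ (with $\A=\1$) is not a Gaussian spectrum.}

\medskip\noindent
For Student data we locate the threshold up to a constant factor in $1/r_*-1$,
uniformly in $\nu$.

\medskip\noindent
(B) \emph{There is an absolute constant $c_0>0$ such that for all $\nu>0$}
\eql{window}{\frac1{1+\pi\nu}\le r_*(\nu)\le\frac1{1+c_0\nu}.}
\emph{For $1/(1+c_0\nu)<r\le1$, already the spectrum $\rho_\nu$ with $\C=\1$,
$\A=\1$ is not Gaussian.}

\medskip\noindent
The constant $c_0$ comes from a compactness argument. We determine neither its
value nor the exact function $r_*(\nu)$. Two shorter results show how the radial
law can still be detected.

\medskip\noindent
(C) \emph{If $\sigma$ is not a point mass and $\langle s^{-2}\rangle<\infty$, then
for $r=1$, $\C=\1$, $\A=\1$ the spectrum $\rho_f$ is not Gaussian, and so
$r_*<1$. The statement about $\rho_f$ becomes false if the exponent $2$ is replaced
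by any smaller one.}

\medskip\noindent
(D) \emph{Let $\A=\1$, let $\mu$ be supported away from zero, and let $\sigma$ have
all negative moments finite. Then the spectra $\rho_f$ at two different ratios in
$(0,1)$ determine $(\sigma,\mu)$ among all pairs of laws on $(0,\infty)$, up to
moving a constant factor from one to the other.}

\medskip
In section II we recall the description of Gaussian spectra and show that $r_*$
exists. The two halves of (A) are proved in sections III and IV. Section V deals
with the Student ensemble, sections VI and VII contain (C) and (D), and section
VIII gives examples.

\section{Gaussian spectra}

We write $\mathbb{C}^\pm$ for the open upper and lower half-planes. To a
probability measure $\rho$ on $[0,\infty)$ and a ratio $r$ we attach the Green's
function
\eql{green}{g(z)=\frac{1-r}{z}+r\int\frac{\rho(\dd\lambda)}{z-\lambda}.}
If $\rho$ is the spectrum of $\ec$, this is the Green's function of $\X^\tau\X/T$.
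It maps $\Cp$ to $\Cm$, and the Cauchy--Schwarz inequality gives
$\im(1/g(z))\ge\im z$ on $\Cp$.

We use the Mar\v{c}enko--Pastur theorem in the following form \cite{mp,sil}.
Let $\mu$ be any probability measure on $[0,\infty)$, and let $m$ be the image of
$r\mu|_{(0,\infty)}$ under $x\mapsto\omega=1/x$. For Gaussian data with $\A=\1$
and for each $z\in\Cp$, the number $g(z)$ is the unique solution $\zeta\in\Cm$ of
\eql{K}{K_m(\zeta)=z,\qquad
K_m(\zeta)=\frac1\zeta+\int\frac{m(\dd\omega)}{\omega-\zeta}.}
Thus $\rho$ is a Gaussian spectrum at ratio $r$ if and only if $K_m(g(z))=z$ on
$\Cp$ for some positive measure $m$ on $(0,\infty)$ of mass $|m|\le r$.
This identity determines $K_m$, hence $m$ and $\mu$.

From now on $g$ denotes the Green's function of $\rho_G$, and $G$ that of
$\rho_f$. By Eq.~(\ref{mix}),
\eql{Gmix}{G(z)=\int g\Big(\frac zs\Big)\frac{\sigma(\dd s)}{s}.}
For $\C=\1$, $\A=\1$ we use the subscript $0$. With
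$\lambda_\pm=(1\pm\sqrt r)^2$ and principal square roots,
\eql{g0}{K_0(\zeta)=\frac1\zeta+\frac r{1-\zeta},\qquad
2g_0(z)=1+\frac{1-r}z-\sqrt{1-\lambda_+/z}\,\sqrt{1-\lambda_-/z}.}

Let us first note that temporal correlations give no further spectra when
$r\le1$. Write a standard Gaussian $N\times T$ matrix as
$\sqrt T\,\mathbf{W}^{1/2}\mathbf{V}$, where $\mathbf{W}$ is a white Wishart
matrix and $\mathbf{V}$ is independent of it and has orthonormal rows. Put
$\mathbf{B}=\mathbf{V}\A\mathbf{V}^\tau$. The matrices
$\mathbf{W}^{1/2}\mathbf{B}\mathbf{W}^{1/2}$ and
$\mathbf{B}^{1/2}\mathbf{W}\mathbf{B}^{1/2}$ are orthogonally invariant and have
the same eigenvalues, so they have the same law. Hence $\ec$ is distributed as a
Wishart matrix with covariance $\C^{1/2}\mathbf{B}\C^{1/2}$, whose spectrum has a
non-random limit by asymptotic freeness \cite{ns}.

Next, Gaussian spectra form a closed set. Suppose that $\rho_n\to\rho$ weakly and
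$r_n\to r>0$, where $\rho_n$ is Gaussian at ratio $r_n$. A subsequence of the
measures $m_n$ converges vaguely on $[0,\infty)$ to some $m$ with $|m|\le r$, and
Eq.~(\ref{K}) passes to the limit. As $z\to i\infty$ we have $zg\to1$ and
$gK_m(g)\to1-m(\{0\})$. Thus $m(\{0\})=0$, and $\rho$ is Gaussian.

Finally, invisibility at $r$ implies invisibility at any $r'<r$. A measure $m$
allowed at $r'$ is also allowed at $r$ and gives the same $g$ and $G$. Hence
$K_{\tilde m}(G(z))=z$ for some $\tilde m$. Let $z\to0$ along the imaginary axis.
Then $zG$ tends to a limit which is at least $1-r'$, while
$GK_{\tilde m}(G)\to1-|\tilde m|$. So $|\tilde m|\le r'$, as required.

For fixed $\mu$ the spectrum $\rho_G$ is continuous in $r$, since adding
$\epsilon T$ columns changes $\X\X^\tau$ by a matrix of rank at most $\epsilon T$.
Together with the last two paragraphs this shows that the ratios at which $\sigma$
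is invisible form an interval $(0,r_*]$, possibly empty.

\section{Analytic radial laws}

In this section we assume (\ref{cond}) and (\ref{suff}) and construct the false
covariance spectrum. The argument works for any probability measure $\rho_G$ on
$[0,\infty)$, hence for all $\C$ and $\A$. We continue $G$ through the spectrum
until we reach a ray on which its imaginary part has changed sign. This way of
inverting a Green's function is taken from Refs.~\cite{bbls,has,ah}. In our case
the change of sign is produced by the term $(1-r)/z$ in Eq.~(\ref{green}).

Put
\eql{H}{H(z)=\int\frac{z}{z-s}\,\sigma(\dd s).}
Its continuation from $\Cp$ through the positive axis will be denoted by $H^+$.
For $-\theta_0<\arg z<0$ it equals $H(z)-2\pi ih(z)$.

Take $\theta<\theta_1<\theta_2<\theta_0$. The function $H^+$ is bounded for
$-\theta_1\le\arg z\le2\pi-\theta_1$. This is clear for $\arg z\ge\theta_1$.
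For $|\arg z|\le\theta_1$, replace the segment $[|z|/2,2|z|]$ in the integral by
the other three sides of the region $|z|/2\le|s|\le2|z|$, $-\theta_2\le\arg s\le0$.
These sides contribute at most a constant times $\sup|h|$, and the rest of the
axis at most $2$.

Along the imaginary axis $H^+$ tends to $0$ at the origin and to $1$ at infinity.
By Montel's theorem, applied to the dilates of $H^+$, the same limits hold
uniformly in the closure of the sector
\[\Sigma=\{z:\ -\theta<\arg z<\pi\}.\]
The continuation of $G$ to $\Sigma$ is given by
\[zG^+(z)=1-r+r\int H^+(z/y)\,\rho_G(\dd y),\]
with $H^+(\infty)=1$. By dominated convergence we have, uniformly in the argument,
\eql{ends}{zG^+(z)\to1\quad(z\to\infty),\qquad
zG^+(z)\to\beta\equiv1-r+r\rho_G(\{0\})>0\quad(z\to0).}
On the ray $\arg z=-\theta$ we have
$\im[e^{i\theta}H(z)]=|z|\,\im\int\sigma(\dd s)/(z-s)>0$. Therefore, by
(\ref{suff}),
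\[|z|\,\im G^+(z)>(1-r)\sin\theta-2\pi rB_\theta\ge0\]
on this ray. By (\ref{ends}), $\arg G^+\to\theta$ at both of its ends. So there is
$\epsilon\in(0,\theta)$ such that $\epsilon\le\arg G^+<\pi$ on the whole ray.

Fix $\zeta\ne0$ with $-\pi<\arg\zeta<\epsilon$. We count the solutions of
$G^+(z)=\zeta$ in the sector $\Sigma$ truncated by a very small and a very large
arc. The images of the ray, of the negative axis and of the large arc avoid the
half-line $\{t\zeta:t\ge1\}$. On the small arc $G^+=(1+o(1))\beta/z$ has a large
modulus, and its argument goes from $-\pi$ to $\theta+o(1)$. The image of the
boundary thus winds once around $\zeta$. Hence there is exactly one solution
$z=K(\zeta)$ in $\Sigma$. It is simple, so $K$ is analytic, and $K(G(z))=z$
for $z\in\Cp$.

It remains to show that $K$ has the form (\ref{K}). Let $R(\zeta)=K(\zeta)-1/\zeta$
and $\zeta\in\Cm$. If $z=K(\zeta)$ lies in $\Cp$, then
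$\im R=\im z-\im(1/G(z))\le0$. Otherwise $\im z\le0<\im(1/\zeta)$, and again
$\im R\le0$.

The function $G$ maps the negative axis onto itself with $G'<0$. Its local
inverses there agree with $K$ on the side of $\Cm$. So $R$ extends by reflection
to $\mathbb{C}\setminus[0,\infty)$, is real on the negative axis, and has
$\im R\ge0$ on $\Cp$. On the negative axis $\zeta R(\zeta)=zG(z)-1$. This tends
to $0$ as $\zeta\to0$ and to $\beta-1$ as $\zeta\to-\infty$. In particular
$R(-\infty)=0$, and the Nevanlinna representation gives
\[R(\zeta)=\int_{[0,\infty)}\frac{\tilde m(\dd\omega)}{\omega-\zeta},\qquad
\tilde m\ge0.\]
The same two limits give $\tilde m(\{0\})=0$ and $|\tilde m|=1-\beta\le r$.
Thus $\rho_f$ is a Gaussian spectrum, which proves the first half of (A).

Since $K$ is analytic across the positive axis, Stieltjes inversion gives the
false covariance spectrum $\tilde\mu$ explicitly. For $x>0$ let $z(x)$ be the
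unique solution of $G^+(z)=1/x$ in $\Sigma$. Then
\eql{fake}{\frac{\dd\tilde\mu}{\dd x}=\frac{|\im z(x)|}{\pi rx^2}.}
This density is real analytic on $(0,\infty)$, even if the true covariance matrix
is $\1$.

\section{Covariance matrices with two eigenvalues}

We now prove the converse. Fix $r<1$, let $\sigma$ not be a point mass, and
suppose that $\rho_f$ is Gaussian for $\A=\1$ and every
\[\mu=(1-p)\delta_1+p\,\delta_{1/\omega},\qquad 0\le p<1,\quad\omega>0.\]
We denote the corresponding Green's functions by $g_{p,\omega}$ and
$G_{p,\omega}$. A Gaussian spectrum is analytic where its density is positive
\cite{sc}. We shall show that the derivative of $G_{p,\omega}$ at $p=0$ inherits
this property, uniformly in $\omega$. A combination of three such derivatives will
then remove the Wishart noise and leave $\sigma$ itself.

\emph{Expansion in $p$.}
Let $z$ lie in a sector $\vartheta\le\arg z\le\pi-\vartheta$ with $\vartheta>0$.
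The constants in this step depend only on $r$ and $\vartheta$.
Equation (\ref{K}) reads
\[K_0(g_{p,\omega})=z-rpE(g_{p,\omega}),\qquad
E(\zeta)=\frac1{\omega-\zeta}-\frac1{1-\zeta}.\]
By (\ref{green}), every Green's function satisfies
$\im g(z)\le-(1-r)\sin\vartheta/|z|$. In the half-plane defined by this inequality
$E=O(|z|)$ and $E'=O(|z|^2)$, for all $\omega\ge0$. For small $p$ the point
$z-rpE(g_{p,\omega})$ therefore lies in $\Cp$, within $O(p|z|)$ of $z$. Uniqueness
in (\ref{K}) gives
\[g_{p,\omega}(z)=g_0\big(z-rpE(g_{p,\omega}(z))\big).\]
Since $g_0'=O(|z|^{-2})$, we get $g_{p,\omega}-g_0=O(p/|z|)$, and then
$E(g_{p,\omega})-E(g_0)=O(p|z|)$. Using also $g_0''=O(|z|^{-3})$ we find
\[g_{p,\omega}=g_0+rpD_\omega+O(p^2/|z|),\qquad
D_\omega=\frac{g_0'}{g_0-\omega}-\frac{g_0'}{g_0-1}=O(1/|z|).\]
The bounds hold for all $|z|$, so they survive the averaging (\ref{Gmix}):
\eql{expand}{G_{p,\omega}=G_0+rp\bar D_\omega+O(p^2/|z|),\qquad
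\bar D_\omega(z)=\int D_\omega\Big(\frac zs\Big)\frac{\sigma(\dd s)}s.}

\emph{Continuation through the spectrum.}
Choose $\lambda_0>0$ such that the interior of
\[J(\lambda_0)=[\lambda_0/\lambda_+,\lambda_0/\lambda_-]\]
has positive $\sigma$-measure. The function $zg_0(z)$ is bounded and continuous
in the closed upper half-plane. On the positive axis its imaginary part is
negative in $(\lambda_-,\lambda_+)$ and zero elsewhere. Hence the limit
$\zeta_0=G_0(\lambda_0+i0)$ exists and lies in $\Cm$.

By assumption $G_{p,\omega}$ is inverted by a function $\tilde K_{p,\omega}$ of
the form (\ref{K}). For $p=0$ we call it $\tilde K_0$, and its measure $\tilde m$.
By continuity $\tilde K_0(\zeta_0)=\lambda_0$. Put $\xi(u)=\zeta_0/(u-\zeta_0)$.
The equation $\im\tilde K_0(\zeta_0)=0$ says that $\int|\xi|^2\dd\tilde m=1$.
Therefore
\[\re\big[\zeta_0^2\tilde K_0'(\zeta_0)\big]=-1+\re\int\xi^2\dd\tilde m
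=-2\int(\im\xi)^2\dd\tilde m<0.\]
So $\tilde K_0$ is injective on a closed disc $\Delta\subset\Cm$ centered at
$\zeta_0$.

Functions of the form (\ref{K}) are bounded by $2/|\im\zeta|$ and so form a normal
family. By (\ref{expand}), any limit of the $\tilde K_{p,\omega}$ with $p\to0$
inverts $G_0$, and thus equals $\tilde K_0$. Consequently
$\tilde K_{p,\omega}\to\tilde K_0$ on $\Delta$, uniformly in $\omega$.

By Rouch\'e's theorem there are $p_0>0$ and $0<\delta<\lambda_0/33$ with the
following property. For $p\le p_0$, any $\omega>0$ and $|z-\lambda_0|\le33\delta$,
the equation $\tilde K_{p,\omega}(\zeta)=z$ has a unique solution in $\Delta$, and
this solution is simple. It is analytic in $z$, and for $z\in\Cp$ it equals
$G_{p,\omega}(z)$. All these functions thus continue to one disc, with one bound.

\emph{Continuation of the derivative.}
Let $Q_p=(G_{p,\omega}-G_0)/(rp)$, continued as above. Consider the three discs
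with center $\lambda_0+i\delta$ and radii $\delta/2$, $2\delta$ and $32\delta$.
On the smallest one $Q_p-Q_{p/2}=O(p)$ by (\ref{expand}). On the largest one
$Q_p-Q_{p/2}=O(1/p)$. Hadamard's three circles theorem gives, on the middle one,
\[Q_p-Q_{p/2}=O(p^{2/3}p^{-1/3})=O(p^{1/3}).\]
These bounds are summable over $p=2^{-j}p_0$. Hence $\bar D_\omega$ continues from
$\Cp$ to the disc $|z-\lambda_0|<\delta$, with a bound independent of $\omega>0$.
On $\Cp$ we have $\bar D_\omega\to\bar D_0$ as $\omega\to0$, by dominated
convergence. By Montel's theorem the conclusion holds for $\omega=0$ too.

\emph{Removing the noise.}
Take $y>0$ outside $[\lambda_-,\lambda_+]$. We have
\[K_0(\zeta)-y=\frac{y\zeta^2-(y+1-r)\zeta+1}{\zeta(1-\zeta)}
=\frac{y(\zeta-\omega_1)(\zeta-\omega_2)}{\zeta(1-\zeta)}.\]
The discriminant is $(y-\lambda_+)(y-\lambda_-)>0$, and the sum and the product of
the roots are positive. So $\omega_1,\omega_2>0$. In the language of spiked models
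\cite{bs}, one of the eigenvalues $1/\omega_j$ creates an outlier at $y$, and the
other is too weak to create any. Putting $\zeta=g_0(z)$ and taking the logarithmic
derivative in $z$, we obtain
\[\frac1{z-y}=D_{\omega_1}(z)+D_{\omega_2}(z)-D_0(z).\]
After averaging over $s$ this becomes
\eql{key}{H(z/y)=z\big[\bar D_{\omega_1}(z)+\bar D_{\omega_2}(z)-\bar D_0(z)\big],}
with $H$ as in Eq.~(\ref{H}).

Set $s_0=\lambda_0/y$. We have shown that, for every positive
$s_0\notin J(\lambda_0)$, the function $H$ continues from $\Cp$ to the disc
$|z-s_0|<\delta s_0/\lambda_0$, with a bound independent of $s_0$.

Now we use the assumption that the support of $\sigma$ contains two points
$s_1<s_2$. Choose one interval $J(\lambda_0)$ whose right end is slightly above
$s_1$, and another whose left end is slightly below $s_2$. Both are admissible,
and they are disjoint. So every $s_0>0$ lies outside one of them.

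The continuations agree where the discs overlap, since each overlap is connected
and meets $\Cp$. They define a bounded analytic function $H^+$ in a sector around
the positive axis. By Stieltjes inversion (\ref{cond}) holds with
\[h(s)=\frac{i}{2\pi}\Big[H^+(s)-\overline{H^+(\bar s)}\Big].\]
This completes the proof of (A).

\section{Multivariate Student ensemble}

For the Student ensemble $h(s)=(a/s)^ae^{-a/s}/\Gamma(a)$, with $a=\nu/2$. This
function is bounded in every sector $|\arg s|\le\theta<\pi/2$, and
\[B_\theta=\frac{(a/e)^a}{\Gamma(a)\cos^a\theta}.\]
With $\sin^2\theta=1/(a+1)$ the condition (\ref{suff}) becomes
\eql{chi}{\frac{\nu r}{1-r}\le\chi(a)\equiv
\frac{\Gamma(a+1)\,e^a}{\pi\,a^{a/2}(a+1)^{(a+1)/2}}.}
The digamma function satisfies $\psi(a+1)>\ln(a+\frac12)$, so
$(\ln\chi)'=\psi(a+1)-\frac12\ln[a(a+1)]>0$. Thus $\chi$ increases from $1/\pi$
at $a=0$ to $\sqrt{2/(\pi e)}$ at infinity. This proves the lower bound in
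(\ref{window}).

We turn to the upper bound, and take $\C=\1$, $\A=\1$. Suppose that no constant
$c_0$ has the property stated in (B). Then there is a sequence of pairs $(a,r)$
for which $\rho_\nu$ is Gaussian and
\eql{seq}{\frac{1-r}{ar}\to0.}
All limits below are taken along this sequence. We shall show that, after a
rescaling, $G$ tends to a square root in $\Cp$. For Gaussian spectra such
convergence must extend to the second sheet, whereas the Student spectrum grows
exponentially there.

Multiplying $s$ by a constant does not affect the question, so we put $s=1/\gamma$.
Let
\[W=\frac{\lambda_+}z,\qquad\eta=\frac{1-r}{\lambda_+},\qquad
\ell=1-\eta^2=\frac{4\sqrt r}{\lambda_+}\in[\sqrt r,1].\]
Equations (\ref{Gmix}) and (\ref{g0}) give
\eql{GW}{2G(z)=a+\eta W-\Big\langle\sqrt{\gamma-W}\sqrt{\gamma-\eta^2W}\Big\rangle,
\qquad z\in\Cp.}
Taking the imaginary part on the positive axis and substituting $\gamma=W(1-t)$,
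we recover the density found in Ref.~\cite{bgw}, in the form
\eql{rhoW}{2\pi r\rho_\nu(z)=\frac{W^{a+1}e^{-W}}{\Gamma(a)}\,I,\qquad
I=\int_0^\ell(1-t)^{a-1}e^{Wt}\sqrt{t(\ell-t)}\,\dd t.}
It is analytic in the cut plane $\mathbb{C}\setminus(-\infty,0]$. So $G$ continues
from $\Cp$ to a function $G^+$ on the cut plane, with
\eql{jump}{G^+(z)=\overline{G(\bar z)}-2\pi ir\rho_\nu(z),\qquad z\in\Cm.}

\emph{Univalence.}
Let $K=K_{\tilde m}$ invert $G$, and let $\arg\zeta=-\phi$ with $0<\phi<\pi$. In
\[\zeta K(\zeta)=1-|\tilde m|+\int\frac\omega{\omega-\zeta}\,\tilde m(\dd\omega)\]
all non-zero terms have arguments in $(\phi-\pi,0]$. Hence $K(\zeta)\ne0$ and
$\arg K(\zeta)\in(2\phi-\pi,\phi]$. So $K$ maps $\Cm$ into the cut plane. The
identity $G^+(K(\zeta))=\zeta$ holds on the open set $G(\Cp)$, and therefore on
all of $\Cm$. In particular $K$ is injective.

\emph{Rescaling.}
After passing to a subsequence we are in one of two cases. In each we choose
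numbers $\kappa>0$ and $L\to\infty$.
\begin{itemize}
\item[(i)] $a\to\infty$. Then $a\ell^2\ge ar\to\infty$ by (\ref{seq}). We take
$\kappa=\sqrt{a\ell}$, and $L$ such that $L/\sqrt a\to\infty$ and $L/(a\ell)\to0$.
\item[(ii)] $a$ is bounded. Then $\eta/a\to0$ and $\ell\to1$. We take
$\kappa=\langle\sqrt\gamma\rangle=\Gamma(a+\frac12)/\Gamma(a)$, which is of the
exact order of $a$, and $L\to\infty$ so slowly that $\eta\sqrt L/a\to0$.
\end{itemize}
In both cases $a/L^2\to0$, $L\ell\to\infty$ and $\eta\sqrt L/\kappa\to0$.

Introduce a new variable $v$ and a new function $F$ by
\[W=a-Lv,\qquad F(v)=\frac{2G^+(z)-a(1+\eta)}{\kappa\sqrt L}.\]
The map $z\mapsto v$ preserves both half-planes. For $v\in\Cp$, Eq.~(\ref{GW}) gives
\[F(v)=-\frac{\eta\sqrt L}\kappa\,v-\Big\langle Y\sqrt{v+(\gamma-a)/L}\Big\rangle,
\qquad Y=\frac{\sqrt{\gamma-\eta^2W}}\kappa.\]
In the closed upper half-plane $|\sqrt u-\sqrt{u'}|\le\sqrt{|u-u'|}$. Therefore
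\[|F(v)+\sqrt v|\le\frac{\eta\sqrt L}\kappa|v|+\sqrt{|v|}\,|\langle Y\rangle-1|
+\Big\langle|Y|\sqrt{|\gamma-a|/L}\Big\rangle.\]
In case (i) we have $\langle|\gamma-a|\rangle\le\sqrt a$ and
$|Y-1|^2\le(|\gamma-a|+L|v|)/(a\ell)$, so $\langle|Y-1|^2\rangle\to0$.
In case (ii) we have $|Y-\sqrt\gamma/\kappa|\le\eta\sqrt{|W|}/\kappa\to0$ and
$\langle\sqrt{\gamma|\gamma-a|}\rangle\le\sqrt2\,a$. In both cases all three terms
tend to zero, and
\eql{root}{F(v)\to-\sqrt v\qquad\mbox{locally uniformly in }\Cp.}

Let $k$ be the function $K$ written in the new variables:
\[k(\zeta)=\frac1L\bigg[a-\frac{\lambda_+}
{K\big(\frac12[a(1+\eta)+\kappa\sqrt L\,\zeta]\big)}\bigg].\]
It is analytic and injective in $\Cm$. It satisfies $F(k(\zeta))=\zeta$ in $\Cm$
and $k(F(v))=v$ in $\Cp$. By (\ref{root}), the point $F(i)$ converges in $\Cm$,
while $k(F(i))=i$ and $k'(F(i))=1/F'(i)$ stay bounded. By Koebe's growth theorem
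\cite{duren} the functions $k$ form a normal family. Any limit inverts $-\sqrt v$,
so $k(\zeta)\to\zeta^2$ locally uniformly in the whole of $\Cm$.

The point $v_0=1-2i$ is the square of a point of $\Cm$. By Hurwitz's theorem the
equations $k(\zeta)=v_0$ eventually have solutions which converge to that point.
Since $F(k(\zeta))=\zeta$, the values $F(v_0)$ are bounded. The values
$F(\bar v_0)$ are bounded by (\ref{root}). Equation (\ref{jump}) now shows that
\eql{bounded}{\Lambda\equiv\frac{2\pi r|\rho_\nu(z)|}{\kappa\sqrt L}
\quad\mbox{is bounded at }v=v_0.}

\emph{Growth on the second sheet.}
We compute $\Lambda$ directly from (\ref{rhoW}). At $v=v_0$,
\[I=\int_0^\ell\big[(1-t)e^t\big]^ae^{-Lv_0t}\,\frac{\sqrt{t(\ell-t)}}{1-t}\,\dd t.\]
Note that $(1-t)e^t\le1$. The range $t>1/2$ occurs only if $\ell>1/2$, and
contributes $O(e^{-L/2})$. In the rest put $t=u/L$ and take out the factor
$\sqrt\ell\,L^{-3/2}$. The remaining integrand is bounded by $2\sqrt u\,e^{-u}$.
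It tends to $\sqrt u\,e^{-v_0u}$, because $a/L^2\to0$ and $L\ell\to\infty$. Thus
\[I=(1+o(1))\,\Gamma(3/2)\,\sqrt\ell\,(Lv_0)^{-3/2}.\]
In case (i) we have $L/a\to0$ and $\re v_0^2=-3$. Stirling's formula gives
\[\frac{|W^{a+1}e^{-W}|}{\Gamma(a)}
=\frac{a^{3/2}}{\sqrt{2\pi}}\,e^{(3/2+o(1))L^2/a}.\]
So $\Lambda$ is a constant times $(a/L^2)\,e^{(3/2+o(1))L^2/a}$, which tends to
infinity. In case (ii) the product $\kappa\Gamma(a)=\Gamma(a+\frac12)$ is bounded
and $|W^{a+1}e^{-W}|\ge e^{L-a}$. So $\Lambda\ge\mathrm{const}\cdot L^{-2}e^L$,
which also tends to infinity. Both cases contradict (\ref{bounded}), and (B) is
proved.

\section{Square matrices}

Let $r=1$, $\C=\1$, $\A=\1$, and let $\sigma$ be any radial law with
$\langle s^{-2}\rangle<\infty$. Put
\[b=\tfrac12\langle s^{-1}\rangle,\qquad d_1=\langle s^{-1/2}\rangle^2,\qquad
d_2=\tfrac14\langle s^{-1/2}\rangle\langle s^{-3/2}\rangle.\]
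For $z=-t^2$ with $t>0$, Eqs.~(\ref{Gmix}) and (\ref{g0}) give
\[u\equiv b-G(-t^2)=\frac1t\Big\langle s^{-1/2}\sqrt{1+t^2/(4s)}\Big\rangle.\]
The remainder $\sqrt{1+x}-1-x/2$ is at most $x^{3/2}$ in modulus for $x\ge0$, and
is $o(x^{3/2})$ at zero. By dominated convergence $(tu)^2=d_1+d_2t^2+o(t^3)$ as
$t\to0$. Equivalently,
\[t^2=d_1u^{-2}+d_1d_2u^{-4}+o(u^{-5}),\qquad u\to\infty.\]

Suppose that $\rho_f$ is Gaussian. Equation (\ref{K}) extends to the negative
axis by continuity and gives
\[\int\frac{\tilde m(\dd\omega)}{u-(b-\omega)}=\frac1{u-b}-t^2
=\frac1u+\frac{b-d_1}{u^2}+\frac{b^2}{u^3}+\frac{b^3-d_1d_2}{u^4}
+\frac{b^4}{u^5}+o(u^{-5}).\]
The variable $b-\omega$ is bounded above. By monotone convergence, applied order by
order, its first four moments are finite and equal these coefficients. Thus
$|\tilde m|=1$ and
\[\int(b-\omega)^2\dd\tilde m=b^2,\qquad\int(b-\omega)^4\dd\tilde m=b^4.\]
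So $(b-\omega)^2$ has zero variance. Since $\omega>0$, we get
$\tilde m=\delta_{2b}$. The coefficient of $u^{-2}$ then gives $d_1=2b$, that is
$\langle s^{-1/2}\rangle^2=\langle s^{-1}\rangle$. Hence $\sigma$ is a point mass.

To see that the exponent is sharp, take $\sigma(\dd s)=se^{-s}\dd s$. Then
$\langle s^{-p}\rangle<\infty$ for all $p<2$. Here $y/4$ has the beta law with
parameters $(\frac12,\frac32)$, so $sy/2$ has the law $\chi^2_1$. This is a
Gaussian spectrum \cite{bbls,ahs}, and (C) is proved.

There is a consequence for free probability. The square of a symmetric freely
infinitely divisible variable has a Gaussian spectrum at $r=1$ as its law
(Theorem 2 of Ref.~\cite{ahs}). Therefore a semicircle law with a random variance
$s$, where $\langle s^{-2}\rangle<\infty$, is freely infinitely divisible only if
$s$ is constant. The normal law is a semicircle law with a random variance, and
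it misses the hypothesis by a logarithmic divergence.

\section{Two sample sizes}

Let $r<1$, $\A=\1$, and let $\mu$ have no atom at zero. For negative arguments put
\[U(z)=\int\frac z{y-z}\,\rho_G(\dd y),\qquad V(Z)=\int\frac Z{x-Z}\,\mu(\dd x).\]
With $Z=1/g(z)$, Eq.~(\ref{K}) takes the form of the conformal map of
Ref.~\cite{bgjj}:
\eql{conf}{U(z)=V(Z),\qquad z=Z\,[1-r-rV(Z)].}
A measure has all negative moments finite if and only if its function $U$ or $V$
vanishes at $0^-$ and has a full asymptotic power series there. The coefficients
are then the negative moments. By (\ref{conf}), $\rho_G$ has this property if and
only if $\mu$ has it.

Let $v_j=\int x^{-j}\mu(\dd x)$, $q=r/(1-r)$ and $w=z/(1-r)$. Then
$U=\sum_{j\ge1}v_jw^j(1-qU)^{-j}$ as a formal series in $w$. Comparing
coefficients and using (\ref{mix}), we find
\eql{mom}{(1-r)^j\int\lambda^{-j}\rho_f(\dd\lambda)
=\langle s^{-j}\rangle\,\big[v_j+P_j(q;v_1,\dots,v_{j-1})\big].}
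Here $P_1=0$ and $P_2=qv_1^2$. For every $j\ge2$ the polynomial $P_j$ has
non-negative coefficients and contains the monomial $q^{j-1}v_1^j$. So it is
strictly increasing in $q$.

Let $(\sigma,\mu)$ be as in (D), and let $(\sigma',\mu')$ give the same spectra at
two ratios, with $q_1\ne q_2$. All negative moments of $\rho_f$ are finite, hence
so are those of $\sigma'$ and $\mu'$. Rescale so that $v_1'=v_1$. Dividing
(\ref{mom}) at one ratio by (\ref{mom}) at the other, we see that
\[\frac{v_j+P_j(q_1)}{v_j+P_j(q_2)}\]
is the same for both pairs. For $j\ge2$ and given $v_1,\dots,v_{j-1}$, this is a
strictly monotone function of $v_j$. By induction $v_j'=v_j$ for all $j$. Since
$1/x$ is bounded under $\mu$, we get $\mu'=\mu$.

Finally, $\langle s^{-p}\rangle=\langle\lambda^{-p}\rangle/\langle y^{-p}\rangle$
for all real $p\ge0$. This fixes the Laplace transform of $\ln s$, so
$\sigma'=\sigma$ and (D) is proved.

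\section{Examples}

For Student data with $\nu=3$, the value usually quoted for stock returns,
$\chi(3/2)\approx0.445$. By (\ref{chi}) the radial law is invisible as soon as
$T\ge8N$, whatever $\C$ and $\A$ are. The curves with $r=0.1$ and $\nu=1/2$ or $2$
in Fig.~1 of Ref.~\cite{bgw} were drawn for uncorrelated data. By (\ref{window})
they are also exact spectra of correlated Gaussian data.

The false covariance matrix takes over the power-law tail. Assume (\ref{chi}), and
let $\rho_G$ have compact support in $(0,\infty)$, so that
$\rho_\nu(\lambda)\sim\mathrm{const}\cdot\lambda^{-1-\nu/2}$ \cite{bgw}. Put
$\varphi(z)=zG^+(z)$. The point $z(x)$ in (\ref{fake}) solves $z=x\varphi(z)$.
By (\ref{ends}), Rouch\'e's theorem and Cauchy's estimate, $z(x)/x\to1$ and
$x\varphi'\to0$ near $z(x)$ as $x\to\infty$. Hence
\[\im z=x\,\im\varphi(\re z)+o(|\im z|).\]
Since $\im\varphi(\lambda)=-\pi r\lambda\rho_\nu(\lambda)$ for $\lambda>0$, we obtain
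\[\frac{\dd\tilde\mu}{\dd x}\sim\rho_\nu(x),\qquad x\to\infty.\]
The false spectrum depends on the sample size. For $\C=\1$, $\A=\1$,
Eq.~(\ref{mom}) with $j=1,2$ shows that its negative moments satisfy
\[\frac{\tilde v_2}{\tilde v_1^2}=1+\frac2{\nu(1-r)}.\]

The other two radial laws used in superstatistics, the gamma and the log-normal
\cite{aav}, also satisfy (\ref{cond}). If $\ln s$ is normal with standard deviation
$\alpha<\pi$, the choice $\theta=\alpha$ in (\ref{suff}) gives invisibility for
\[\frac r{1-r}\le\frac{\alpha\sin\alpha}{\sqrt{2\pi e}}.\]

On the other hand, a non-constant scale which is bounded above, or bounded away
from zero, has $r_*=0$, because an analytic density cannot vanish on an interval.
This covers a mixture of two volatility regimes. It also covers the Pareto law
$as^{-a-1}\dd s$ on $s>1$, which has the same tail exponent as the Student radial law.

\section{Summary}

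We have determined which fluctuations of the overall scale can, at small enough
$N/T$, be absorbed into the covariance matrix for every choice of correlations,
without changing the limiting averaged spectrum. They are those for which $\ln s$
has a density bounded and analytic in a strip. The tail exponent alone does not
decide the matter.

The Student ensemble belongs to this class, and its threshold lies where
$(T-N)/N$ is of the order of $\nu$. For longer samples, Gaussian inversion of the
averaged spectrum gives an exact fit with a spurious covariance spectrum. For data
without temporal correlations and with a covariance spectrum bounded away from
zero, a second sample size removes the ambiguity. The exact value of $r_*(\nu)$
inside the bounds (\ref{window}) remains open.

\begin{thebibliography}{99}
\bibitem{lcbp} L. Laloux, P. Cizeau, J.-P. Bouchaud and M. Potters,
Phys. Rev. Lett. {\bf 83}, 1467 (1999).
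\bibitem{bgjj} Z. Burda, A. G\"orlich, A. Jarosz and J. Jurkiewicz,
Physica A {\bf 343}, 295 (2004).
\bibitem{inv} N. El Karoui, Ann. Statist. {\bf 36}, 2757 (2008);
O. Ledoit and M. Wolf, J. Multivariate Anal. {\bf 139}, 360 (2015).
\bibitem{bgw} Z. Burda, A. T. G\"orlich and B. Wac\l{}aw,
Phys. Rev. E {\bf 74}, 041129 (2006), arXiv:physics/0603186.
\bibitem{bbp} G. Biroli, J.-P. Bouchaud and M. Potters,
Acta Phys. Pol. B {\bf 38}, 4009 (2007), arXiv:0710.0802.
\bibitem{av} G. Akemann and P. Vivo, \emph{Power-law deformation of
Wishart-Laguerre ensembles of random matrices}, arXiv:0806.1861.
\bibitem{aav} A. Y. Abul-Magd, G. Akemann and P. Vivo, \emph{Superstatistical
generalisations of Wishart-Laguerre ensembles of random matrices}, arXiv:0811.1992.
\bibitem{ah} O. Arizmendi and T. Hasebe, \emph{Classical scale mixtures of
Boolean stable laws}, arXiv:1405.2162.
\bibitem{ahk} O. Arizmendi, T. Hasebe and Y. Kitagawa, \emph{Free multiplicative
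convolution with an arbitrary measure on the real line}, arXiv:2503.14992.
\bibitem{bbls} S. T. Belinschi, M. Bo\.zejko, F. Lehner and R. Speicher,
Adv. Math. {\bf 226}, 3677 (2011).
\bibitem{ahs} O. Arizmendi, T. Hasebe and N. Sakuma, \emph{On the law of free
subordinators}, arXiv:1201.0311.
\bibitem{has} T. Hasebe, \emph{Free infinite divisibility for beta distributions
and related ones}, arXiv:1305.0924.
\bibitem{mp} V. A. Mar\v{c}enko and L. A. Pastur, Math. USSR-Sb. {\bf 1}, 457 (1967).
\bibitem{sil} J. W. Silverstein and Z. D. Bai, J. Multivariate Anal. {\bf 54},
175 (1995); J. W. Silverstein, \emph{ibid.} {\bf 55}, 331 (1995).
\bibitem{ns} A. Nica and R. Speicher, \emph{Lectures on the Combinatorics of Free
Probability} (Cambridge University Press, 2006); B. Collins and P. \'Sniady,
Commun. Math. Phys. {\bf 264}, 773 (2006).
\bibitem{sc} J. W. Silverstein and S.-I. Choi, J. Multivariate Anal. {\bf 54},
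295 (1995).
\bibitem{bs} J. Baik and J. W. Silverstein, J. Multivariate Anal. {\bf 97},
1382 (2006).
\bibitem{duren} P. L. Duren, \emph{Univalent Functions} (Springer, New York, 1983).
\end{thebibliography}

\end{document}
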